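# The Achievable CVaR-Regret Profiles of Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bandit algorithm tuned for one risk level pays for it at the others. We determine which combinations of worst-case guarantees on the conditional value-at-risk (CVaR) of the regret a single algorithm can meet. The answer is exact to leading order at high confidence, for every number of arms. For stochastic bandits, it is an explicit inequality, and every feasible combination is met by UCB with a suitable bonus. For adversarial bandits, the inequality must hold along every martingale of beliefs about the best arm. With expert advice or a switching comparator, a one-parameter family of algorithms meets every feasible combination. The three feasible regions agree at any single risk level, yet they are strictly nested. We also obtain the frontier between expected regret and CVaR-regret in closed form for the stochastic, expert and switching settings.

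**Keywords:** multi-armed bandit; conditional value-at-risk; regret tail; minimax trade-off

## 1. Introduction

In a multi-armed bandit (MAB), an agent chooses among $K$ arms for $T$ rounds and sees only the gain of the chosen arm. Its regret is random, and an agent who plays only once has reason to care about the whole distribution.

Tan and Weng (2022) proposed to evaluate algorithms by the CVaR-regret, the average regret over the worst $\alpha$-fraction of runs. They proved upper bounds for stochastic and adversarial bandits, for expert advice, and for tracking. They also observed that implicit exploration (Neu, 2015) buys a lighter tail with a larger mean. This raises the question that we answer: *which guarantees can hold at several risk levels at once?*

As an illustration, take two arms and a small $\alpha$, and measure regret in units of $\sqrt{T\log(1/\alpha)/2}$. The best worst-case CVaR-regret turns out to be $1$ in all four settings. Among the algorithms that attain it, the best guarantees at other levels are as follows.

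| Setting | Expected regret | CVaR-regret at tail mass $\alpha^{z^2}$, $z>1$ |
|---|---|---|
| Stochastic | $1/4$ | $(1+z)^2/4$ |
| Adversarial | between $1/4$ and $1/2$ | $(1+z^2)/2$ |
| Experts, tracking | $1/2$ | $(1+z^2)/2$ |

Thus an adversary who gains nothing at any one level can nearly double the regret in the deeper tail.

Earlier work locates such trade-offs up to constant or logarithmic factors. Gerchinovitz and Lattimore (2016) show that expected regret $C\sqrt{(K-1)T}$ forces regret $\sqrt{(K-1)T}\log(1/(4\delta))/(203C)$ with probability $\delta/2$. Simchi-Levi et al. (2022, 2023) find the optimal polynomial orders for stochastic bandits. Lee and Oh (2026) obtain the optimal stochastic trade-off up to constants, with a bonus of order $1/n$. Bongole et al. (2026) give lower bounds on minimax quantiles. A different line studies the tails of asymptotically optimal algorithms on a fixed instance (Fan and Glynn, 2025; Panda and Agrawal, 2026). These results do not identify the feasible regions, and bounds up to constants cannot tell the regions apart.

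Section 2 defines the problem. Section 3 proves the three characterizations, Section 4 evaluates them in two scenarios, and Section 5 concludes.

## 2. Background and Problem Formulation

Fix $K\ge2$, write $K'=K-1$, and let $\mathcal D$ be the set of distributions over $[K]$. In round $t\in[T]$, arm $k$ has gain $g_{t,k}\in[0,1]$ and loss $\ell_{t,k}=1-g_{t,k}$. The agent knows $T$, draws an arm $a_t$, and observes $g_{t,a_t}$.

### 2.1. Stochastic MAB

The gains are independent, and those of arm $k$ have a fixed law with mean $\mu_k$. Let $N_k(t)$ count the pulls of arm $k$ up to round $t$, and let $\hat\mu_{k,n}$ be the average of its first $n$ observations. Performance is measured by the pseudo-regret $\overline R_T=\sum_k(\max_j\mu_j-\mu_k)N_k(T)$.

### 2.2. Non-stochastic MAB

The table of gains is arbitrary and fixed in advance. The regret $R_T$ is the total gain of the best comparator minus that of the agent.

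- In the *adversarial* setting, the comparators are the $K$ arms.
- With *expert advice*, they are $N$ sequences $\xi_t(n)\in\mathcal D$, fixed in advance. The advice for round $t$ is revealed before that round.
- In *tracking*, they are the arm sequences with at most $S$ switches.

### 2.3. Risk Measures

For $\alpha\in(0,1]$, let
$$\mathrm{CVaR}_{1-\alpha}(X)=\inf_y\{y+\mathbb E(X-y)^+/\alpha\}.$$
This functional is monotone and sub-additive, and equals the mean at $\alpha=1$. It is at least $y$ whenever $\mathbb P\{X\ge y\}\ge\alpha$. For every $\lambda>0$ it satisfies (Ahmadi-Javid, 2012)
$$\mathrm{CVaR}_{1-\alpha}(X)\le\lambda^{-1}\log\big(\mathbb Ee^{\lambda X}/\alpha\big).\tag{1}$$

### 2.4. Problem Statement

Fix a sequence $u=u_T\to\infty$ with $u=o(\sqrt T)$. It may grow arbitrarily slowly. For a *level* $z\ge0$, put
$$\alpha_z=e^{-z^2u^2/2},\qquad r=u\sqrt T/2.$$
Then $zr=\sqrt{T\log(1/\alpha_z)/2}$, and level $0$ corresponds to the expectation.

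A *profile* is a function $x:\mathcal Z\to(0,\infty)$, where $\mathcal Z\subset[0,\infty)$ is finite and contains a positive level. It is *achievable* if there are policies, one for each $T$, such that
$$\limsup_{T\to\infty}\ \sup_{\text{instances}}\ \frac{\mathrm{CVaR}_{1-\alpha_z}(\text{regret})}{r}\le x(z)\qquad\text{for all }z\in\mathcal Z.$$
By a diagonal argument, it suffices to achieve $x+O(\varepsilon)$ for every small $\varepsilon$. The same argument and monotonicity in $z$ show that a continuous profile on $[0,\infty)$ is achievable exactly when its finite restrictions are.

Our conditions use the functions
$$v(p)=\frac1p-1,\qquad \psi(V)=\max_{z\in\mathcal Z}\{z\sqrt V-x(z)\},$$
with $v(0)=\infty$. The function $\psi$ is continuous, non-decreasing and unbounded.

## 3. Main Results

All our lower bounds rest on one reduction from policies to a deterministic game. Fix a sequence of policies and an integer $B$, with $B=1$ in the stochastic setting. Split $[T]$ into $B$ consecutive blocks of length $T/B+O(1)$.

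A *schedule* is a sequence $m=(m_1,\dots,m_B)$ of vectors in $\mathbb R^K$. Under the law $Q^m$, the gains are independent Bernoulli variables, and arm $k$ has mean $\frac12+m_{i,k}r/T$ in block $i$. We call $m_{i,k}$ its *parameter*.

Let $\hat p_i\in\mathcal D$ be the frequencies of the arms pulled in block $i$. We call $(p_1,\dots,p_i)$ a *response* to $(m_1,\dots,m_i)$ if each of its neighborhoods $U$ satisfies
$$\limsup_T Q^m\{(\hat p_1,\dots,\hat p_i)\in U\}>0.$$
This does not depend on the later entries of $m$. The empty sequence counts as a response.

A sequence $J\in[K]^B$ is *admissible* if playing $J_i$ throughout block $i$ is one of the comparators. With expert advice and $N\ge K^B$, we let the experts include all such sequences. Define
$$A_J(p)=\frac1B\sum_i\big(m_{i,J_i}-\langle p_i,m_i\rangle\big),\qquad V_J(p)=\frac1B\sum_iv(p_{i,J_i}).$$

**Lemma 1** *Suppose that the policies achieve $x$.*

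*(a) For any $m_i$, every response to $(m_1,\dots,m_{i-1})$ extends to a response to $(m_1,\dots,m_i)$.*

*(b) Every response to a schedule satisfies $A_J+z\sqrt{V_J}\le x(z)$ for all admissible $J$ and all positive $z\in\mathcal Z$.*

*(c) Every schedule has a response with $A_J+\psi(V_J)\le0$ for all admissible $J$.*

**Proof** (a) Otherwise, the compact set $\{(p_1,\dots,p_{i-1})\}\times\mathcal D$ is covered by finitely many open sets of vanishing probability. Their union contains $U\times\mathcal D$ for a neighborhood $U$ of $(p_1,\dots,p_{i-1})$, a contradiction.

(b) Write $\pi_i=p_{i,J_i}$ and $\hat\pi_i=\hat p_{i,J_i}$. Take $d\in\mathbb R^B$ with $\frac1B\sum_i\pi_i(1-\pi_i)d_i^2<z^2$.

For the regret $R_T$, we modify $Q^m$ in two ways. Under $P$, the parameter of arm $J_i$ in block $i$ is raised by $(1-\pi_i)d_i$. Under $Q'$, it is raised by $d_i$, but only in rounds where that arm is not pulled. The observations have the same law under $Q'$ as under $Q^m$.

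Two Bernoulli laws with fixed parameters differing by $h$ have relative entropy $(1+o(1))h^2u^2/(2T)$ and log-likelihood ratio $O(u/\sqrt T)$. Chebyshev's inequality for martingales therefore gives, in $Q'$-probability,
$$\frac2{u^2}\log\frac{dQ'}{dP}=\frac1B\sum_i\big(\hat\pi_i(1-\pi_i)^2+(1-\hat\pi_i)\pi_i^2\big)d_i^2+o(1),$$
$$\frac{\text{regret}}r\ge A_J(\hat p)+\frac1B\sum_i(1-\hat\pi_i)d_i-o(1).$$
For the pseudo-regret, take $Q'=Q^m$, and let $P$ additionally lower all other parameters by $\pi_1d_1$. The same two relations hold, with the pseudo-regret computed from the means under $P$.

Fix $\varepsilon>0$. Since $p$ is a response, along a subsequence there are events of $Q'$-probability bounded away from zero on which
$$\log\frac{dQ'}{dP}\le\frac{(z^2-c)u^2}2,\qquad \frac{\text{regret}}r\ge A_J(p)+\frac1B\sum_i(1-\pi_i)d_i-\varepsilon,$$
for some constant $c>0$. Their $P$-probability eventually exceeds $\alpha_z$. In the non-stochastic settings, $P$ is a mixture of fixed tables, so some table gives this much regret with probability above $\alpha_z$. Hence
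$$A_J+\frac1B\sum_i(1-\pi_i)d_i\le x(z).$$
The supremum of the second term over $d$ is $z\sqrt{V_J}$, including when $V_J=\infty$.

(c) By (a) and (b), only the level $0$ needs attention. Suppose that $0\in\mathcal Z$ and that the compact set $\{p:\max_JA_J(p)\le x(0)+\varepsilon\}$ contains no response. Then its probability vanishes. The expected regret under $Q^m$ is at least $r(\mathbb E\max_JA_J(\hat p)-o(1))$, which contradicts the guarantee at level $0$. The set of responses is closed, so we may let $\varepsilon\to0$. ■

### 3.1. Stochastic Bandits

Algorithm 1 converts a profile directly into an exploration bonus. Its small extra term of order $1/n$ has the form used by Simchi-Levi et al. (2022) and Lee and Oh (2026). It controls the tail beyond the levels in $\mathcal Z$.

> **Algorithm 1: UCB for a profile**
>
> **Input:** profile $x$, $\varepsilon\in(0,1)$
>
> Set $\beta(n)=\frac rT\psi(v(n/T))+\frac{\varepsilon r}n$ and pull each arm once
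>
> **for** $t=K,\dots,T-1$: pull $a_{t+1}\in\arg\max_k\{\hat\mu_{k,N_k(t)}+\beta(N_k(t))\}$

**Theorem 2** *A profile $x$ is achievable for stochastic bandits if and only if*
$$\sum_{k=1}^Kz_k\sqrt{p_k(1-p_k)}\le\sum_{k=1}^Kp_k\,x(z_k)\quad\text{for all }p\in\mathcal D,\ z_1,\dots,z_K\in\mathcal Z.\tag{C1}$$
*In that case Algorithm 1 achieves $x+2K\varepsilon$.*

**Proof** Maximizing over the $z_k$ shows that (C1) says $\sum_{k:p_k>0}p_k\psi(v(p_k))\le0$ for all $p$. We prove sufficiency first. Fix $z\in\mathcal Z$.

*Step I: bounding the regret along a path*

Let $*$ be an optimal arm, and let $M_k(n)=n(\hat\mu_{k,n}-\mu_k)$ with $M_k(0)=0$. These are independent random walks. Let $n_*$ minimize $\hat\mu_{*,n}+\beta(n)$ over $1\le n\le N_*(T)$. Put $n_k=N_k(T)-1$ for $k\ne*$, and
$$\rho=\frac1T\sum_{k\ne*}n_k,\qquad\pi=\frac{n_*}T,\qquad h=\frac\rho\pi,\qquad w=\rho+\frac{\rho^2}\pi.$$
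Since $\rho+\pi\le1$, we have $w\le h$.

If $k\ne*$ and $n_k\ge1$, the last pull of arm $k$ shows that $\hat\mu_{k,n_k}+\beta(n_k)\ge\hat\mu_{*,n_*}+\beta(n_*)$. Multiply by $n_k$ and sum. Then apply (C1) with $p_k=n_k/T$ for $k\ne*$ and $p_*=1-\rho$. This gives
$$\frac{\overline R_T}r\le\frac Kr+K\varepsilon-(1-\rho)\psi(v(1-\rho))-\rho\psi(v(\pi))-\varepsilon h+W,$$
where $W=\big(\sum_{k\ne*}M_k(n_k)-hM_*(n_*)\big)/r$.

Since $v(\pi)\ge\rho/(1-\rho)$,
$$\Big(\sqrt{\rho(1-\rho)}+\rho\sqrt{v(\pi)}\Big)^2=w-2\rho^2+2\rho\sqrt{\rho(1-\rho)v(\pi)}\ge w.$$
Using $\psi(V)\ge z\sqrt V-x(z)$ twice, we obtain
$$\frac{\overline R_T}r\le x(z)+K\varepsilon+\frac Kr+D,\qquad D=W-z\sqrt w-\varepsilon h.\tag{2}$$

*Step II: bounding the noise*

By Hoeffding's lemma, $\exp(\lambda M_k(n)-\lambda^2n/8)$ is a supermartingale. Averaging over a Gaussian $\lambda$ (Robbins and Siegmund, 1970) shows that $\sqrt{n_0/(n+n_0)}\exp(2M_k(n)^2/(n+n_0))$ is one too, for any $n_0>0$. Let $\delta=\varepsilon/(2z+2)$ and
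$$Y_k=\max_{n\le T}\frac{|M_k(n)|}{r\sqrt{n/T+\delta^2}},\qquad Y=\Big(\sum_kY_k^2\Big)^{1/2}.$$
Ville's inequality with $n_0=\delta^2T$ gives $\mathbb P\{Y_k>y\}\le\sqrt{1+\delta^{-2}}\,e^{-y^2u^2/2}$. Thus $u^2Y^2/2$ is stochastically dominated by a constant plus a sum of $K$ independent unit exponentials. Hence $\mathbb P\{Y>z+\varepsilon\}=o(\alpha_z)$.

By Cauchy–Schwarz, $W\le Y\sqrt{w+\delta^2(K+h^2)}$. On the event $Y\le z+\varepsilon$, it follows that
$$D\le\varepsilon\sqrt h+\tfrac\varepsilon2(\sqrt K+h)-\varepsilon h\le K\varepsilon.$$

For the far tail, note that $D\le\sqrt2\sum_kY_k+X$, where $X=\max_{1\le n\le T}\frac Tn(-M_*(n)/r-\varepsilon)^+$. Ville's inequality with $\lambda=-8yr/T$ gives $\mathbb P\{X>y\}\le e^{-2\varepsilon yu^2}$. So $\mathbb E(D-y_0)^+=o(\alpha_z)$ for a large enough constant $y_0$. Consequently,
$$\mathbb E(D-K\varepsilon)^+\le y_0\,\mathbb P\{Y>z+\varepsilon\}+\mathbb E(D-y_0)^+=o(\alpha_z).$$
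Together with (2), this proves sufficiency.

*Step III: necessity*

Let $(p^\star,z_1,\dots,z_K)$ maximize the left side minus the right side of (C1), and suppose that the maximum $\Gamma$ is positive. Then $p^\star$ is not a point mass. Let $I$ be its support. For $k\in I$, the level $z_k$ attains the maximum in $\psi(v(p_k^\star))$. Put
$$m_k=-\psi(v(p_k^\star)),\qquad c_k=\frac{z_k}{2\sqrt{p_k^\star(1-p_k^\star)}}\qquad(k\in I),$$
and $m_k=\min_{j\in I}m_j$ for $k\notin I$. Then $\langle p^\star,m\rangle=-\Gamma$.

The derivative of the objective in $p_k$ is $-m_k-c_k$, so $m_k+c_k$ is constant on $I$. Label the arms so that $p_1^\star$ is largest. Then $m_1$ is largest, and $0\le m_1-m_k\le c_k$ on $I$.

If $x$ is achievable, apply Lemma 1(c) to the one-block schedule $m$. It gives $p\in\mathcal D$ such that, with $y=\langle p,m\rangle$,
$$\psi(v(p_k))-\psi(v(p_k^\star))\le y\qquad(k\in I).$$
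Some $k\in I$ has $p_k\le p_k^\star$, so $y\ge0$.

Now let $k\ne1$ satisfy $p_k<p_k^\star$. Since $p_k^\star\le\frac12$ and $\sqrt v$ is convex on $(0,\frac12]$,
$$y\ge z_k\Big(\sqrt{v(p_k)}-\sqrt{v(p_k^\star)}\Big)\ge(p_k^\star-p_k)\frac{c_k}{p_k^\star}.$$
Only such arms contribute positive terms to the first sum below, so
$$y+\Gamma=\sum_k(p_k^\star-p_k)(m_1-m_k)\le\sum_kp_k^\star y=y.$$
This contradicts $\Gamma>0$. ■

**Remark 3** Theorem 2 also holds for the realized regret $R_T$ of stochastic gains. In Step I, let $*$ be any arm. The realized regret against it satisfies (2), with $\sum_{k\ne*}M_k(n_k)$ replaced by the centered sum of the first $\rho T$ *unobserved* gains of $*$. These gains form an i.i.d. sequence independent of $M_*$, because $a_t$ is chosen before $g_{t,*}$ is drawn. Step II applies to each of the $K$ choices of $*$, and we add the resulting bounds on $\mathbb E(D-K\varepsilon)^+$. Step III is unchanged. The separations in Section 4 therefore do not come from the difference between the two notions of regret.

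### 3.2. Non-stochastic Bandits

An adversary can also decide when the identity of the best arm becomes apparent. A *disclosure scheme* consists of a finite probability space, a random arm $\kappa$, and $\sigma$-fields $\mathcal G_1\subseteq\dots\subseteq\mathcal G_B$, for any $B\ge1$. Put
$$s_{i,k}=\mathbb P\{\kappa=k\mid\mathcal G_i\},\qquad V=\frac1B\sum_{i=1}^Bv(s_{i,\kappa}).$$
Thus $V$ is the time average of the odds against the true arm. Note that
$$\mathbb E[v(s_{i,\kappa})\mid\mathcal G_i]=\sum_{k:s_{i,k}>0}(1-s_{i,k})\le K'.\tag{3}$$
The adversarial condition is
$$\mathbb E\,\psi(V)\le0\quad\text{for every disclosure scheme.}\tag{C2}$$
Its restriction to $B=1$ is (C1).

Our algorithm uses the value of this disclosure problem as a regularizer. The value is computed by repeated concavification, as in Aumann and Maschler (1995). The square-root term is the regularizer associated with the algorithm of Audibert and Bubeck (2009). The estimator, whose baseline is removed at small probabilities, follows Zimmert and Lattimore (2019).

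Fix $\varepsilon\in(0,\frac12)$ and let $\delta=\varepsilon^2$. Let $\omega$ equal $2$ on $[0,\delta]$ and $1$ on $[2\delta,1]$, and be linear in between. Define
$$\tilde v(p)=\big(\omega(p)\sqrt{v(p)}+\sqrt{K\delta}\big)^2,\qquad\tilde\psi(V)=\psi(V)+\varepsilon V,$$
where $\tilde v$ acts on vectors coordinatewise. On $\mathcal P=\{p\in\mathcal D:\min_kp_k\ge1/T\}$, for $U\in[0,\infty)^K$, define backwards
$$G_T(p,U)=\sum_kp_k\tilde\psi(U_k),\qquad G_{t-1}(\cdot,U)=\operatorname{cav}\big[p\mapsto G_t(p,U+\tilde v(p)/T)\big].$$
Here $\operatorname{cav}$ is the least concave majorant on $\mathcal P$. On a polytope, this operation preserves continuity, is non-expansive in the supremum norm, and is attained by finite convex combinations. Hence every $G_t$ is jointly continuous. Finally, let
$$\Phi_t(p;A,U)=\langle p,A\rangle+G_t(p,U)+2\varepsilon\sum_k\sqrt{p_k}.$$

> **Algorithm 2: Regularization by the disclosure value**
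>
> **Input:** profile $x$, $\varepsilon\in(0,\frac12)$. **Initialization:** $\hat A_0=U_0=0\in\mathbb R^K$
>
> **for** $t=1,\dots,T$:
>
> 1. Find $p_t\in\mathcal P$ that maximizes $\Phi_t(\cdot\,;\hat A_{t-1},U_t)$, where $U_t=U_{t-1}+\tilde v(p_t)/T$
> 2. Sample $a_t\sim p_t$ and set $b_{t,k}=\frac12\mathbb I\{p_{t,k}\ge\delta\}$
> 3. $\hat g_{t,k}\leftarrow b_{t,k}+(g_{t,k}-b_{t,k})\mathbb I\{a_t=k\}/p_{t,k}$
> 4. $\hat A_{t,k}\leftarrow\hat A_{t-1,k}+(\hat g_{t,k}-\langle p_t,\hat g_t\rangle)/r$

Line 1 is a fixed-point problem. By strict concavity, the maximizer is unique and continuous in $U_t$, so Brouwer's theorem gives a solution.

**Theorem 4** *If (C2) holds, Algorithm 2 achieves $x+O(\varepsilon)$ for adversarial bandits. Conversely, every achievable profile with $0\notin\mathcal Z$ satisfies (C2).*

**Proof** Constants in $O(\varepsilon)$ depend only on $K$ and $\mathcal Z$.

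*Step I: bounding the initial potential*

Unrolling the convex combinations in $G_0(p,0)$ gives a finite martingale $s_1,\dots,s_T$ in $\mathcal P$. Drawing $\kappa$ from $s_T$ turns it into a disclosure scheme with
$$G_0(p,0)=\mathbb E\,\tilde\psi(\tilde V),\qquad\tilde V=\frac1T\sum_t\tilde v(s_{t,\kappa}).$$
Let $E=\{\min_ts_{t,\kappa}<2\delta\}$. Stopping each coordinate when it first falls below $2\delta$ shows that $\mathbb P(E)\le2K\delta$. By Minkowski's inequality,
$$\sqrt{\tilde V}\le(1+\mathbb I_E)\sqrt V+\sqrt{K\delta}.$$
By (3) and Cauchy–Schwarz, $\mathbb E[\mathbb I_E\sqrt V]=O(\varepsilon)$ and $\mathbb E\tilde V=O(1)$. Since $\psi$ is Lipschitz as a function of $\sqrt V$, condition (C2) yields $G_0(p,0)\le O(\varepsilon)$. Writing $F_t=\max_p\Phi_t(p;\hat A_t,U_t)$, we get $F_0\le O(\varepsilon)$.

*Step II: bounding the growth of the potential*

The definition of $G_{t-1}$ gives $\Phi_t(p_t;\hat A_{t-1},U_t)\le F_{t-1}$. By the optimality of $p_t$ and the concavity of $G_t$, moving from $p_t$ to $p$ loses at least the Bregman divergence of the square-root term. Therefore
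$$F_t\le F_{t-1}+\max_p\sum_k\left[\frac{(p_k-p_{t,k})\hat g_{t,k}}r-\varepsilon\frac{(\sqrt{p_k}-\sqrt{p_{t,k}})^2}{\sqrt{p_{t,k}}}\right].$$
We have $|\hat g_{t,k}|\le1$ for $k\ne a_t$, and $|\hat g_{t,a_t}|\le1/p_{t,a_t}$. Hence $\sqrt{p_{t,k}}|\hat g_{t,k}|/r\le2/u\le\varepsilon/2$ for large $T$. Maximizing over $\sqrt{p_k}-\sqrt{p_{t,k}}$ then bounds the $k$-th bracket by $2p_{t,k}^{3/2}\hat g_{t,k}^2/(\varepsilon r^2)$. Summing,
$$F_T\le O(\varepsilon)+\frac{4H}{\varepsilon r^2},\qquad H=\sum_tp_{t,a_t}^{-1/2}.$$
Each term of $H$ is at most $\sqrt T$ and has conditional mean at most $\sqrt K$. Using $e^y\le1+2y$ on $[0,1]$, we get $\mathbb Ee^{H/\sqrt T}\le e^{2\sqrt{KT}}$. Fix $z\in\mathcal Z$. By (1), $\mathrm{CVaR}_{1-\alpha_z}(H)=o(r^2)$, so
$$\mathrm{CVaR}_{1-\alpha_z}(F_T)\le O(\varepsilon)+o(1).\tag{4}$$

*Step III: passing to the true regret*

Let $R_{T,k}$ be the regret against arm $k$. Then $R_{T,k}-r\hat A_{T,k}$ is the sum of the martingale differences
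$$(g_{t,k}-b_{t,k})\Big(1-\frac{\mathbb I\{a_t=k\}}{p_{t,k}}\Big)+\big(\langle p_t,b_t\rangle-b_{t,a_t}\big).$$
Each is at most $2/\delta$. The two terms have conditional standard deviations at most $\frac12\omega(p_{t,k})\sqrt{v(p_{t,k})}$ and $\frac12\sqrt{K\delta}$. So the conditional variance is at most $\tilde v(p_{t,k})/4$.

A centered variable $X\le c$ satisfies $\log\mathbb Ee^{\lambda X}\le\frac12\lambda^2e^{\lambda c}\,\mathbb EX^2$ for $\lambda>0$. For fixed $\theta>0$, apply this with $\lambda=\theta u^2/r\to0$. For large $T$, the variable
$$D_{k,\theta}=\frac{R_{T,k}}r-\hat A_{T,k}-\frac{\theta+\varepsilon}2U_{T,k}-\frac{z^2}{2\theta}$$
then satisfies $\mathbb Ee^{\theta u^2D_{k,\theta}}\le\alpha_z$. Hence $\mathbb ED_{k,\theta}^+\le\alpha_z/(\theta u^2)$.

Let $D$ be the maximum of $D_{k,\theta}$ over all arms and all positive multiples $\theta$ of $\varepsilon$ up to $z/\varepsilon+\varepsilon$. Then $\mathrm{CVaR}_{1-\alpha_z}(D)\le o(1)$. For each $k$, choose such a $\theta$ in $[\theta_0,\theta_0+\varepsilon]$, where $\theta_0=z/(\sqrt{U_{T,k}}+\varepsilon)$. This gives
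$$\frac{R_{T,k}}r\le\hat A_{T,k}+\tilde\psi(U_{T,k})+x(z)+\frac{z\varepsilon}2+D.$$
Average over $k$, with weight $1/T$ on every arm except the best one. We obtain
$$\frac{R_T}r\le F_T+x(z)+\frac{z\varepsilon}2+D+\frac Kr.$$
Sub-additivity and (4) prove sufficiency.

*Step IV: necessity*

Let $x$ be achievable with $0\notin\mathcal Z$, and fix a disclosure scheme. Use $nB$ blocks, indexed in order by $(i,l)\in[B]\times[n]$. For each outcome of the scheme, build a schedule and a response one block at a time. Set
$$m_{i,l}=n^{-1/2}\sum_{l'<l}(s_i-p_{i,l'}),$$
and obtain $p_{i,l}$ from Lemma 1(a) by a fixed selection rule. This steers the response toward $s_i$, in the manner of Blackwell (1956). Both $m_{i,l}$ and $p_{i,l}$ are $\mathcal G_i$-measurable, so $\mathbb E\,m_{i,l,\kappa}=\mathbb E\langle s_i,m_{i,l}\rangle$.

Let $\bar p_i=\frac1n\sum_lp_{i,l}$. Expanding $\|\sum_l(s_i-p_{i,l})\|^2$ gives
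$$\frac1n\sum_l\langle s_i-p_{i,l},m_{i,l}\rangle\ge\frac{\sqrt n}2\|s_i-\bar p_i\|^2-\frac1{\sqrt n}.$$
For each outcome, apply Lemma 1(b) to the constant comparator $\kappa$. Taking expectations and using the convexity of $v$,
$$\mathbb E\left[\frac{\sqrt n}{2B}\sum_i\|s_i-\bar p_i\|^2+\psi\Big(\frac1B\sum_iv(\bar p_{i,\kappa})\Big)\right]\le\frac1{\sqrt n}.$$
Since $\psi$ is bounded below, $\bar p_i\to s_i$ as $n\to\infty$ on every outcome of positive probability. On these outcomes $s_{i,\kappa}>0$. Passing to the limit gives (C2). ■

We now turn to expert advice and tracking. Here every achievable profile lies above a parabola in $z$, which is the profile of an exponential tail. Algorithm 3 attains all the required parabolas. It modifies Exp4 (Auer et al., 2002) by tilting the sampling distribution and using the following baseline.

**Lemma 5** *Let $\lambda>0$, $s\in(0,1)$ and $I\sim\mathrm{Bernoulli}(s)$, and put $\chi(y)=\log\mathbb Ee^{\lambda y(I/s-1)}$. Let $b=b(s)\in(0,1)$ solve $\chi(-b)=\chi(1-b)$, and call the common value $\gamma(s)$. Then $\chi(\ell-b)\le\gamma(s)$ for all $\ell\in[0,1]$, and*
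$$0\le\gamma(s)\le\min\{\lambda b,\ \lambda^2v(s)/8\}.$$

**Proof** The function $\chi$ is strictly convex with minimum $\chi(0)=0$. This gives the existence of $b$ and the first claim. The bound $\gamma\le\lambda b$ follows from $I/s-1\ge-1$.

For $y\in\{0,1\}$, tilt the law of $I$ by the density $\exp(\lambda(y-b)(I/s-1)-\gamma)$. The two tilted means lie on opposite sides of $s$. They are therefore the conditional laws of $I\sim\mathrm{Bernoulli}(s)$ given some binary variable $Y$.

The mutual information of $(I,Y)$ equals $\lambda d-\gamma$, where $d=\mathbb E[Y\mid I=1]-\mathbb EY$. Pinsker's inequality, applied conditionally on $I$, bounds it below by $2d^2/v(s)$. Hence $\gamma\le\lambda d-2d^2/v(s)\le\lambda^2v(s)/8$. ■

> **Algorithm 3: Exp4 with tilted sampling**
>
> **Input:** $\lambda>0$. **Initialization:** $\eta=\sqrt{\log N/(KT)}$, $q_1$ uniform on $[N]$
>
> **for** $t=1,\dots,T$:
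>
> 1. $\xi'_t(n)\leftarrow(1-K\eta)\xi_t(n)+\eta\mathbf 1$ and $s_t\leftarrow\sum_nq_t(n)\xi'_t(n)$
> 2. $b_{t,k}\leftarrow b(s_{t,k})$, $\ c_{t,k}\leftarrow b_{t,k}-\gamma(s_{t,k})/\lambda$, $\ w_{t,k}\leftarrow b_{t,k}+2\eta/s_{t,k}$
> 3. Sample $a_t=k$ with probability proportional to $s_{t,k}e^{-\lambda w_{t,k}}$
> 4. $\hat\ell_{t,k}\leftarrow c_{t,k}+(\ell_{t,k}-b_{t,k})\mathbb I\{a_t=k\}/s_{t,k}$
> 5. $q_{t+1}(n)\propto q_t(n)\exp(-\eta\langle\xi'_t(n),\hat\ell_t\rangle)$

**Theorem 6** *For $N\ge2$, $T\ge K\log N$ and all $\alpha\in(0,1]$, Algorithm 3 satisfies*
$$\mathrm{CVaR}_{1-\alpha}(R_T)\le\frac{(K-1)\lambda T}8+\frac1\lambda\log\frac1\alpha+4\sqrt{KT\log N}.\tag{5}$$
*Consider expert advice with $N\to\infty$ and $\log N=o(u^2)$, or tracking with $S\ge3$ and $S\log T=o(u^2)$. A profile $x$ is achievable if and only if there is $\theta>0$ with*
$$x(z)\ge\frac{(K-1)\theta}2+\frac{z^2}{2\theta}\quad\text{for all }z\in\mathcal Z.\tag{C3}$$

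**Proof** Optimizing over $V$ shows that (C3) is equivalent to
$$\psi(V)\le\tfrac\theta2(V-K')\quad\text{for all }V\ge0.\tag{6}$$

*Step I: bounding the exponential moment*

By Lemma 5, $c_{t,k}\in[0,b_{t,k}]$. Thus $|\hat\ell_{t,k}|\le1$ for $k\ne a_t$, and $|\hat\ell_{t,a_t}|\le1/s_{t,a_t}\le1/\eta$. Let $*$ be the best expert. The usual analysis of exponential weights, with $e^{-y}\le1-y+y^2$ for $y\ge-1$ and Jensen's inequality, gives
$$\sum_t\langle s_t-\xi'_t(*),\hat\ell_t\rangle\le\frac{\log N}\eta+\eta\sum_{t,k}s_{t,k}\hat\ell_{t,k}^2\le\frac{\log N}\eta+\sum_t\frac{2\eta}{s_{t,a_t}}.$$
Since $\ell_{t,a_t}=\langle s_t,\hat\ell_t-c_t\rangle+b_{t,a_t}$,
$$R_T\le\frac{\log N}\eta+K\eta T+\sum_tX_t,\qquad X_t=w_{t,a_t}-\langle s_t,c_t\rangle+\langle\xi'_t(*),\hat\ell_t-\ell_t\rangle.$$
The tilt in line 3 cancels the term $w_{t,a_t}$. Conditionally on the past,
$$\mathbb Ee^{\lambda X_t}=\frac{e^{-\lambda\langle s_t,c_t\rangle}}{\sum_ks_{t,k}e^{-\lambda w_{t,k}}}\ \mathbb E_{a_t\sim s_t}e^{\lambda\langle\xi'_t(*),\hat\ell_t-\ell_t\rangle}.$$
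By Jensen's inequality and Lemma 5, the last expectation is at most $1$, and the fraction is at most
$$e^{\lambda\langle s_t,w_t-c_t\rangle}\le e^{\lambda^2K'/8+2\lambda\eta K}.$$
Multiplying over rounds and applying (1) proves (5).

The choice $\lambda=2\theta u/\sqrt T$ shows that (C3) is sufficient. For tracking, use the at most $(KT)^{S+1}$ comparator sequences as experts.

*Step II: forcing exploration*

Let $x$ be achievable. Fix $0\le V_0<K'<V_1$ with $V_0$ rational and $c=\psi(V_1)>0$. The maximum defining $\psi(V_1)$ is attained at a positive level $z$. Take $B$ such that $i_0=BV_0/K'$ is an integer. For $i_0<i\le B+1$, let
$$y_i=V_1-V_0-K'(1-i/B)+1/B>0,\qquad D_i=c\,y_i/y_{i_0+1}.$$
Consider the schedule with $m_{i,1}=BD_i$ for $i>i_0$ and all other entries zero. Let $p$ be the response from Lemma 1(c), and put $L_i=\sum_{i_0<l<i}D_l(1-p_{l,1})$. We show by induction that
$$L_i\ge D_i-c.$$
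Equality holds at $i=i_0+1$.

Assume the claim for some $i\le B$. Replace the schedule after block $i$ by zeros, and extend $(p_1,\dots,p_i)$ to a response using Lemma 1(a). Let $J$ play, in order:

- the arm least played over the first $i_0$ blocks;
- arm $1$, through block $i-1$;
- in block $i$, the arm $k\ne1$ with the smallest $p_{i,k}$;
- the arm least played over the remaining blocks.

This comparator switches at most three times. It satisfies $A_J\ge L_i-D_i\ge-c$. By the convexity of $v$,
$$V_J\ge V_0+v(p_{i,k})/B+K'(1-i/B).$$
Lemma 1(b) gives $z\sqrt{V_J}\le x(z)+c=z\sqrt{V_1}$, so $p_{i,k}\ge1/(By_i)$. Since $1-p_{i,1}\ge K'p_{i,k}$ and $y_{i+1}=y_i+K'/B$,
$$L_{i+1}\ge D_i-c+\frac{K'D_i}{By_i}=D_{i+1}-c.$$

*Step III: finding the parameter*

Return to the original schedule and response. Compare with the least played arm in the first $i_0$ blocks, followed by arm $1$. This gives $D_{B+1}-c+\psi(V_0)\le0$. Letting $B\to\infty$,
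$$\frac{\psi(V_1)}{V_1-K'}\le\frac{-\psi(V_0)}{K'-V_0}.$$
Let $\theta/2$ be the supremum of the left side over $V_1>K'$. It is finite by this inequality, and positive because $\psi$ is unbounded. By continuity, (6) follows. ■

## 4. Exact Evaluation

By (3) and (6), condition (C3) implies (C2), which implies (C1). When $\mathcal Z=\{1\}$, all three reduce to $x(1)\ge\sqrt{K-1}$: take $p$ uniform in (C1) and $\theta=1/\sqrt{K'}$ in (C3). For comparison, the Exp3-IX bound of Tan and Weng (2022) is $2\sqrt K$ in these units. The next two scenarios show that both implications are strict for every $K$.

### 4.1. Scenario 1: The Mean against the Tail

**Corollary 7** *Let $\mathcal Z=\{0,1\}$ and $x(1)=x_1\ge\sqrt{K-1}$. The least achievable expected regret $x_0=x(0)$ is*
$$\frac{K-1}{2\big(x_1+\sqrt{x_1^2-K+2}\big)}\quad\text{for stochastic bandits,}$$
$$\frac{K-1}{2\big(x_1+\sqrt{x_1^2-K+1}\big)}\quad\text{in the settings of Theorem 6.}$$
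*For adversarial bandits, it lies between these values. It is strictly below the second when $x_1>\sqrt{K-1}$.*

**Proof** In (C1), the case where all $z_k=1$ is the assumption on $x_1$. Otherwise, at most $K'$ arms have level $1$. Let $P$ be their total mass. By concavity, (C1) becomes
$$x_0+P(x_1-x_0)\ge\sqrt{P(K'-P)}\qquad(0\le P\le1).$$
The first stated value satisfies $4K'x_0(x_1-x_0)+4x_0^2=K'^2$ and $x_0\le x_1/2$. For it, the difference of the squares of the two sides is
$$\Big(x_0-P\sqrt{(x_1-x_0)^2+1}\Big)^2.$$
This is non-negative and vanishes at some $P\in(0,1)$, so the value is feasible and minimal.

The second value is $K'\theta/2$ for $\theta=1/(x_1+\sqrt{x_1^2-K'})$, the smallest $\theta$ that (C3) permits at level $1$. The adversarial value is at least the first because Step III of Theorem 2 applies in that setting too. It is at most the second by Theorem 4.

For strictness, let $x_0=K'\theta/2$ and $V_1=\theta^{-2}>K'$. Then
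$$\psi(V)=\tfrac\theta2\big(V-K'-f(V)\big),\qquad f(V)=\min\{V,(\sqrt V-\sqrt{V_1})^2\}.$$
It suffices to show that $\sup\mathbb E\psi(V)<0$ over disclosure schemes, since $x_0$ can then be lowered.

Otherwise, by (3), some sequence of schemes has $\mathbb EV\to K'$ and $\mathbb Ef(V)\to0$. Since $V\le2V_1+2f(V)$, the variables $V$ are uniformly integrable. They therefore converge in law to the distribution on $\{0,V_1\}$ with mean $K'$.

Repeating each stage, we may assume that $B$ is even. Fix a small $\delta>0$. Let $E$ be the event that some arm has posterior at least $1-\delta$ by stage $B/2$. It contains $\{V\le\delta/2\}$, so $\liminf\mathbb P(E)\ge1-K'/V_1>0$. Let $E'\subseteq E$ be the event that the first such arm is not $\kappa$. Then $\mathbb P(E')\le\delta$.

For $i>B/2$, conditioning on $\mathcal G_i$ gives
$$\mathbb E[v(s_{i,\kappa});E\setminus E']\le\mathbb P(E'),\qquad\mathbb E[v(s_{i,\kappa});E^c]\le K'\,\mathbb P(E^c).$$
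Using (3) for the earlier stages, we get
$$\mathbb EV\le K'-\tfrac12K'\,\mathbb P(E)+\delta+2V_1\delta+2\mathbb Ef(V).$$
For small $\delta$, this contradicts $\mathbb EV\to K'$. ■

On the stochastic frontier, Algorithm 1 is very simple. Up to a constant shift and the term $\varepsilon r/n$, its bonus is the truncated confidence radius
$$\left(\sqrt{\frac12\Big(\frac1n-\frac1T\Big)\log\frac1{\alpha_1}}-\frac{(x_1-x_0)r}T\right)^+.$$

### 4.2. Scenario 2: Beyond the Tuned Level

**Corollary 8** *Let $\mathcal Z=\{1,z\}$ with $z>1$, and let $x(1)=\sqrt{K-1}$ be optimal. The least achievable $x(z)$ is $\sqrt{K-1}\,(1+z^2)/2$ for adversarial bandits and in the settings of Theorem 6. For stochastic bandits it is strictly smaller, and it equals $(1+z)^2/4$ when $K=2$.*

**Proof** At level $1$, condition (C3) forces $\theta=1/\sqrt{K'}$. This gives the stated value in the settings of Theorem 6, and shows that it is achievable for adversarial bandits.

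For the adversarial lower bound, let $\kappa$ be uniform and disclose nothing before stage $B$. At stage $B$, announce one arm, choosing each wrong arm with probability $1/(BK'(z^2-1))$. If the announcement is wrong, then $V\to K'z^2$ as $B\to\infty$. If it is right, then $V\ge K'(1-1/B)$, so $\psi(V)\ge-(1+o(1))\sqrt{K'}/(2B)$. Multiplying (C2) by $B$ and passing to the limit gives
$$\frac{z^2\sqrt{K'}-x(z)}{z^2-1}\le\frac{\sqrt{K'}}2,$$
which is the claimed bound.

For this profile, the right side minus the left side of (C1) equals
$$\frac1{2\sqrt{K'}}\sum_k\Big(\sqrt{1-p_k}-z_k\sqrt{K'p_k}\Big)^2.$$
It vanishes only if $p_k=1/(1+K'z_k^2)$ for every $k$. These numbers sum to less than $1$ as soon as some $z_k=z$. By compactness, $x(z)$ can be lowered without violating (C1).

Finally, for $K=2$, minimizing over $p$ shows that (C1) is equivalent to
$$x(z_1)\,x(z_2)\ge\Big(\frac{z_1+z_2}2\Big)^2\qquad\text{for all }z_1,z_2\in\mathcal Z.$$
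With $x(1)=1$, this gives $(1+z)^2/4$. ■

## 5. Conclusion

We characterized the CVaR-regret guarantees that can hold simultaneously in the four settings of Tan and Weng (2022). Each condition requires $\mathbb E\psi(V)\le0$ for a class of laws of $V$. The class consists of one-stage disclosures for stochastic bandits, of gradual disclosures for adversarial bandits, and of all laws with mean at most $K-1$ for experts and tracking. These differences become visible only when several risk levels are considered together.

The characterizations are asymptotic, with $K$ fixed. Algorithm 2 establishes achievability but is not computationally efficient. The converse in Theorem 4 covers only positive levels, so the exact adversarial frontier involving the expectation remains open within the interval given by Corollary 7.
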